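# Detection Boundaries for Shape Constraints on an Interval in the Presence of Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonicity of a regression mean, or log-concavity of a density, is often asserted only on an interval. If the explanatory variable is measured with error, the curve outside the interval can conceal a violation inside it. We determine how much can be concealed when the error distribution is known. Our alternatives are within order $\delta$ of being flat on the interval, and violate the constraint by $\delta$ on a given subinterval. For normal errors the detection boundary is $\exp\{-C(\log n)^{1/2}\}$, and for Student and logistic errors it is $n^{-C}$ with $C<1/2$. In both problems we find the exact constant $C$. It is an elliptic integral that depends on the position of the violation. For error characteristic functions with suitable monotone envelopes, convergence of a logarithmic integral decides whether root-$n$ detection is possible. We also give matching conditions, under regularity assumptions on the errors and the design, for the tilting statistic of Carroll, Delaigle and Hall to be of order $n$ at a fixed nonmonotone regression mean. These show that their lower bound for the statistic is false without an extra assumption on the regression errors.

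KEYWORDS. Deconvolution; Errors in variables; Log-concavity; Minimax testing; Monotone function; Quasi-analyticity; Tilting.

## 1 Introduction

In errors-in-variables problems we wish to learn about the density $f_X$ of a variable $X$, or about $g(x)=E(Y\mid X=x)$, when only $W=X+U$ is available in place of $X$. Over classes of finite smoothness these curves can be estimated only slowly, and the rate is logarithmic if $U$ is normal (Carroll and Hall, 1988; Fan, 1991; Fan and Truong, 1993). One may hope that a qualitative question, for instance whether $g$ increases over a range $\mathcal I$ of doses, is much easier to answer.

Carroll, Delaigle and Hall (2011), referred to below as CDH, test such hypotheses by measuring how far the data must be reweighted before a deconvolution estimator has the required shape on $\mathcal I$. Their theory is for ordinary smooth errors. Their Lemma 1 uses a weight function that has compact support and can also be deconvolved, so that it isolates a part of $\mathcal I$ at no cost in rate. For normal errors there is no such function. We ask whether this limits only the proof, or the tilting method, or every test.

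We show that it limits every test, and we measure the loss. For normal, Student and logistic errors, Theorem 1 gives the exact exponent of the detection boundary for nearly flat alternatives. It covers both of the constraints treated by CDH. The exponent is largest when the violation reaches the midpoint of $\mathcal I$, and tends to zero as the violation moves towards an endpoint. Theorem 2 separates the error distributions that permit root-$n$ detection from those that do not. Theorem 3 corrects and extends Theorem 3 of CDH.

Among earlier tests of shape in deconvolution, that of Meister (2009) concerns monotonicity of a density on a fixed interval. Schmidt-Hieber *et al.* (2013) develop multiscale inference, and Benjrada *et al.* (2026) test concavity of a distribution function, both for ordinary smooth errors. Butucea (2007) obtains minimax rates for goodness of fit, and Butucea and Comte (2009) study estimation of a given linear functional, in each case allowing supersmooth errors. We know of no earlier work giving the boundaries in Theorem 1. The sensitivity of empirical likelihood to unbounded variables under misspecification is known for finitely many moment conditions (Schennach, 2007; Ghosh and Chaudhuri, 2019). Theorem 3(ii) rests on the same mechanism, which goes back to Bahadur and Savage (1956).

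Our analytic tools are classical. They are Ingham's (1934) compactly supported functions, the logarithmic integral (Koosis, 1988), and Hörmander's (1990) weighted estimates. The perturbations in our lower bounds are related to the high-pass signals of Logan (1965), and integrals like ours occur in the asymptotics of prolate functions (Slepian, 1965).

## 2 Methodology

### 2.1 Model and hypotheses

We observe $n$ independent copies of $(W,Y)$ in the regression problem, and of $W$ in the density problem, where

$$Y=g(X)+\epsilon,\qquad W=X+U. \tag{2.1}$$

Here $X$, $U$ and $\epsilon$ are independent, $E(\epsilon)=0$, and $U$ has known density $f_U$ and characteristic function $\phi_U$. We write $u^{\rm Ft}(t)=\int e^{itx}u(x)\,dx$.

After rescaling, $\mathcal I=[-1,1]$. Fix a nondegenerate closed interval $\mathcal J\subseteq\mathcal I$ and a constant $B\ge5$, and put $r=\min_{x\in\mathcal J}|x|$. In the regression problem the hypotheses are

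$$\begin{aligned}H_0&:\ g\text{ is nondecreasing on }\mathcal I,\\ H_1(\delta)&:\ g\in C^1(\mathcal I),\quad g'\le-\delta\text{ on }\mathcal J,\quad |g'|\le B\delta\text{ on }\mathcal I.\end{aligned}\tag{2.2}$$

In the density problem they are

$$\begin{aligned}H_0&:\ \log f_X\text{ is concave on }\mathcal I,\\ H_1(\delta)&:\ f_X\in C^2(\mathcal I),\quad(\log f_X)''\ge\delta\text{ on }\mathcal J,\quad\max_{j=1,2}|(\log f_X)^{(j)}|\le B\delta\text{ on }\mathcal I.\end{aligned}\tag{2.3}$$

Each hypothesis includes the requirement $B^{-1}\le f_X\le B$ on $\mathcal I$, and those at (2.2) also include $\sup|g|\le B$ and $E(\epsilon^2)\le B$. Otherwise $f_X$, $g$ and the law of $\epsilon$ are unknown.

We call a sequence $\delta=\delta_n$ *detectable* if there are tests whose error probabilities tend to zero uniformly over $H_0$ and $H_1(\delta)$. We call it *undetectable* if there are models in $H_0$ and $H_1(\delta)$ for which the total variation distance between the laws of the sample tends to zero. In that case no test has power exceeding its level by more than $o(1)$ throughout $H_1(\delta)$.

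### 2.2 A test based on local moments

Let $\psi\ge0$ be continuous, with $\int_{\mathcal I}\psi=1$ and $\int x^2\psi<\infty$. For $j=0,1,2$ define

$$a_j=\int_{\mathcal I}x^j\psi f_X,\qquad b_j=\int_{\mathcal I}x^j\psi gf_X,\qquad L_j(w)=\frac1{2\pi}\int e^{-itw}\,\frac{(x^j\psi)^{\rm Ft}(t)}{\phi_U(-t)}\,dt .$$

We estimate $a_j$ by the sample mean of $L_j(W)$ and, in the regression problem, $b_j$ by that of $YL_j(W)$. We reject $H_0$ if the vector of estimates is closer to the set of moment vectors allowed by $H_1(\delta)$ than to the set allowed by $H_0$. The choice of $\psi$, which depends on $\mathcal J$, $f_U$ and $n$, is given in the Appendix.

### 2.3 The tilting distance

Given a kernel $K$ and bandwidth $h$, put $K_U(x)=(2\pi)^{-1}\int e^{-itx}K^{\rm Ft}(t)/\phi_U(t/h)\,dt$. For a probability vector $p$, let

$$\hat f_X(x)=\frac1{nh}\sum_jK_U\Big(\frac{x-W_j}h\Big),\qquad \hat g(x\mid p)=\frac1{h\hat f_X(x)}\sum_jp_jY_jK_U\Big(\frac{x-W_j}h\Big).$$

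CDH measure the distance from $p$ to the uniform vector $p^0$ by

$$D_0(p)=-\sum_j\log(np_j),\qquad D_\rho(p)=\frac{n-\sum_j(np_j)^\rho}{\rho(1-\rho)},\qquad D_1(p)=n\sum_jp_j\log(np_j),$$

where $0<\rho<1$ in the middle formula. Their test statistic is

$$\hat D_\rho=\inf\{D_\rho(p):\hat g(\cdot\mid p)\text{ is nondecreasing on }\mathcal I\}.$$

## 3 Theoretical properties

### 3.1 Introduction

Theorems 1 and 2 concern all tests, and their positive parts use the test of section 2.2. In their negative parts $\epsilon$ may be taken standard normal. For any fixed $\ell$, the functions $f_X$ and $g$ may also be taken to have $\ell$ derivatives bounded on the real line, uniformly in $n$. Thus global smoothness assumptions of the kind made by CDH do not change the boundaries. Theorem 3 concerns $\hat D_\rho$.

### 3.2 The detection boundary for analytic errors

If $U$ is normal $N(0,s^2)$, put $\sigma=\infty$, $S(z)=z$ and $T_n=(\log n)^{1/2}/s$. Otherwise we assume that, for some $\sigma\in(0,\infty)$:

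> (a) $f_U$ extends analytically to $|\mathrm{Im}\,z|<\sigma$, and $(1+|z|^2)f_U(z)$ is bounded on each narrower strip; (b) $\inf_te^{\sigma'|t|}|\phi_U(t)|>0$ for each $\sigma'>\sigma$; (c) for large $|t|$, $\phi_U$ has two continuous derivatives, and $\phi_U$, $\phi_U'$ and $\phi_U''$ decrease exponentially fast. $\qquad$ (3.1)

In that case put $S(z)=\sinh\{\pi z/(2\sigma)\}$ and $T_n=(\log n)/(2\sigma)$. Condition (3.1) holds for Student's distribution with $\nu\ge1$ degrees of freedom, with $\sigma=\nu^{1/2}$, and for the standard logistic distribution, with $\sigma=\pi$. Define

$$\Lambda_\sigma(r)=\int_r^1\left\{\frac{S(x)^2-S(r)^2}{S(1)^2-S(x)^2}\right\}^{1/2}dx. \tag{3.2}$$

**Theorem 1.** *Assume that $U$ is normal or satisfies (3.1), and let $\delta_n=\exp(-\kappa T_n)$ with $\kappa>0$. In each of the problems (2.2) and (2.3), $\delta_n$ is detectable if $\kappa<\Lambda_\sigma(r)$, and undetectable if $\kappa>\Lambda_\sigma(r)$.*

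For normal errors the boundary is therefore

$$\exp\left\{-\frac{(\log n)^{1/2}}s\int_r^1\Big(\frac{x^2-r^2}{1-x^2}\Big)^{1/2}dx\right\}.$$

It is smaller than every negative power of $\log n$, and larger than every negative power of $n$. The integral equals 1 at $r=0$, is about $0.67$ at $r=1/2$, and tends to zero as $r\to1$.

Under (3.1) the boundary is $n^{-\Lambda_\sigma(r)/(2\sigma)}$. Its exponent decreases with $r$, starting from

$$\frac{\Lambda_\sigma(0)}{2\sigma}=\frac1\pi\arccos\frac1{\cosh\{\pi/(2\sigma)\}}<\frac12. \tag{3.3}$$

For standard Cauchy errors this value is about $0.37$.

**Remark 1.** The exponent involves the position of $\mathcal J$ but not its length. The informal reason is that the constraint is an inequality. Between $-r$ and $r$ a curve in $H_1(\delta)$ may satisfy it with a margin of order $\delta$, and a perturbation can oscillate within that margin. Only for $r<|x|<1$ must the perturbation have a prescribed sign, and (3.2) measures its growth across that region.

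### 3.3 When root-$n$ detection is possible

In the next two conditions $\Omega$ denotes a nonnegative, nondecreasing function:

$$|\phi_U(t)|\ge e^{-\Omega(|t|)}\text{ for all }t,\quad\text{and}\quad\int_1^\infty t^{-2}\,\Omega(t)\,dt<\infty; \tag{3.4}$$

$$\phi_U\text{ is }C^2\text{ with }\max_{0\le j\le2}|\phi_U^{(j)}(t)|\le e^{-\Omega(|t|)}\text{ for large }|t|,\quad\text{and}\quad\int_1^\infty t^{-2}\,\Omega(t)\,dt=\infty. \tag{3.5}$$

**Theorem 2.** *The following hold in each of the problems (2.2) and (2.3). (i) Under (3.4), every sequence with $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$ is detectable. (ii) Under (3.5), some such sequence is undetectable.*

**Remark 2.** This is not the usual division into ordinary smooth and supersmooth errors. Condition (3.4) covers the errors allowed by CDH, and also symmetric stable laws of index less than 1. Symmetric stable laws of index at least 1, and all the laws in Theorem 1, satisfy (3.5).

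### 3.4 The order of the tilting distance

Now let the model (2.1) be fixed. We assume that:

> (a) $E(\epsilon^2)<\infty$, $f_X$ and $g$ have bounded continuous derivatives, $g$ is positive and bounded away from zero and infinity, and $f_X>0$ on $\mathcal I$; (b) $K$ is real and integrable, $\int K=1$, $K^{\rm Ft}$ has compact support, and $\phi_U$ has no zeros; (c) $h\to0$ and $n^{-1/2}\int(1+|t|)\,|K^{\rm Ft}(ht)/\phi_U(t)|\,dt\to0$. $\qquad$ (3.6)

Part (c) follows from assumption (5.1) of CDH with $\ell=1$. The relevant condition on the regression errors is:

$$\epsilon\text{ is bounded, if }0\le\rho<1;\qquad E(e^{\lambda|\epsilon|})<\infty\text{ for some }\lambda>0,\text{ if }\rho=1. \tag{3.7}$$

**Theorem 3.** *Assume (3.6), let $0\le\rho\le1$, and suppose that $g$ is not nondecreasing on $\mathcal I$.*

*(i) If (3.4) and (3.7) hold, then $P(\hat D_\rho\ge\alpha n)\to1$ for some $\alpha>0$.*

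*(ii) If (3.7) fails, then $\hat D_\rho=o_p(n)$.*

*(iii) If $U$ is normal, Student or logistic, then $\hat D_\rho=o_p(n)$. The same is true under (3.5), provided the density of $W$ satisfies $\inf_w(1+w^2)f_W(w)>0$.*

**Remark 3.** Theorem 3 of CDH states that $\hat D_\rho/n$ is bounded away from zero in probability, assuming only finitely many moments of $\epsilon$. For a counterexample, take $X$ standard normal, $U$ Laplace, $g(x)=2+\cos x$, $K^{\rm Ft}(t)=(1-t^2)_+^3$ and $h=n^{-1/11}$. Let $\epsilon$ be normal if $\rho<1$, and centred lognormal if $\rho=1$. Their assumptions hold, yet $\hat D_\rho=o_p(n)$ by (ii). The step that fails is their property $(\mathrm P_1)$, according to which the optimal weights inherit the bounds of any feasible weights. The combination used in their simulations, namely $\rho=1$ with normal $\epsilon$ and Laplace $U$, satisfies both (3.4) and (3.7).

## 4 Discussion

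The localization argument of CDH extends to all errors satisfying (3.4), once (3.7) is added. Under (3.5) no test retains root-$n$ power, and for normal, Student and logistic errors Theorem 1 gives the best rate available, to first order on the logarithmic scale.

We have not treated the critical case $\kappa=\Lambda_\sigma(r)$. Our lower bounds use densities $f_X$ with Cauchy-type tails, so prior knowledge of light tails could change the boundary. The regression lower bound in Theorem 1 also uses the fact that $f_X$ is unknown. Finally, parts (ii) and (iii) of Theorem 3 rule out the argument by which CDH derive consistency of their bootstrap test. They do not show that the test is inconsistent.

## A Appendix

### A.1 Preliminary results

Below, $C$ and $\alpha$ are positive constants, large and small respectively, which do not depend on $n$ and may change from line to line. Put $\|u\|=\sup_x(1+x^2)|u(x)|$. Then

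$$\|u_1*u_2\|\le2\pi\|u_1\|\,\|u_2\|,\qquad\|u\|\le\int\{|u^{\rm Ft}|+|(u^{\rm Ft})''|\}. \tag{A.1}$$

Let $f$ be a fixed smooth positive density, equal to $1/4$ on $\mathcal I$ and proportional to $(1+x^2)^{-1}$ for large $|x|$. For every $f_U$ we have $(f*f_U)(w)\ge\alpha/(1+w^2)$. The use of such a baseline follows Fan (1991).

**Lemma 1** (Ingham's construction). *Let $\Omega\ge0$ be nondecreasing with $\int_1^\infty t^{-2}\Omega<\infty$. Each nondegenerate compact interval contains the support of a smooth density $\psi$, symmetric about the midpoint, such that $|(x^j\psi)^{\rm Ft}(t)|\le C\exp\{-\Omega(|t|)-|t|^{1/2}\}$ for $j=0,1,2$.*

*Proof.* Put $\Omega_1(t)=\Omega(t)+t^{1/2}$ and $t_k=\inf\{t\ge1:\Omega_1(t)\ge k\}$. Then $\sum_kt_k^{-1}\le\int_1^\infty t^{-2}\Omega_1<\infty$. Translate the density of $\sum_{k>k_0}eZ_k/t_k$, where the $Z_k$ are independent and uniform on $[-1,1]$ and $k_0$ is large. For $|t|\ge1$, at least $\Omega_1(|t|)-k_0-1$ factors of its characteristic function have modulus at most $e^{-1}$. Two differentiations affect at most two factors in each term, and the resulting coefficients are summable. □

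**Lemma 2.** *Let $\mathcal J'$ be a compact interval in the interior of $\mathcal J$, and let $\psi=\psi_n$ be as in section 2.2. Put*

$$M=1+\sup_{\mathcal I}\psi,\qquad V=\max_{j\le2}\int|(x^j\psi)^{\rm Ft}/\phi_U|,\qquad e_n=\sup_{|x|>1}x^2\psi(x)+n^{-1/2}V.$$

*If $M^4\int_{\mathcal I\setminus\mathcal J'}\psi\to0$, $M^8\delta\to0$ and $M^4e_n/\delta\to0$, then $\delta$ is detectable in both problems.*

*Proof.* We have $EL_j(x+U)=x^j\psi(x)$ and $|L_j|\le V$. The estimation errors are therefore $O_p(e_n)$, uniformly over both hypotheses. It suffices to show that the two sets of moment vectors are at least $\alpha\delta M^{-4}$ apart. Since $\psi\le M$ on $\mathcal I$ and $\int_{\mathcal J'}\psi\to1$, we have for all real $y_1,y_2$,

$$\int_{\mathcal J'}(x-y_1)^2\psi\ge\alpha M^{-2},\qquad\int_{\mathcal J'}(x-y_1)^2(x-y_2)^2\psi\ge\alpha M^{-4}. \tag{A.2}$$

In the regression problem,

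$$a_0b_1-a_1b_0=\tfrac12\iint_{\mathcal I^2}(x-x')\{g(x)-g(x')\}(\psi f_X)(x)(\psi f_X)(x')\,dx\,dx'.$$

This is nonnegative under $H_0$, and at most $-\alpha\delta M^{-2}$ under $H_1(\delta)$. The moments are bounded, so the separation follows.

In the density problem let $q=(x-y_1)(x-y_2)$ be orthogonal to $1$ and $x$ for the weight $\psi1_{\mathcal I}$. Its zeros lie in $\mathcal I$. They lie in $\mathcal J$ for large $n$, since if $y_2\notin\mathcal J$ then (A.2) contradicts $\int_{\mathcal I}(x-y_1)^2(x-y_2)\psi=0$. For $f_1\in H_1(\delta)$, using second divided differences and (A.2),

$$\int_{\mathcal I}q\psi f_1=\int_{\mathcal I}q(x)^2\psi(x)\,f_1[y_1,y_2,x]\,dx\ge\alpha\delta M^{-4}. \tag{A.3}$$

Suppose that $f_0\in H_0$ has $a_0$ and $a_1$ within $\delta$ of their values for $f_1$. Choose $f_2(x)=e^{\beta_0+\beta x}$ to have the same $a_0$ and $a_1$ as $f_0$. For $f_2$, the ratio $a_1/a_0$ increases with $\beta$, and its derivative is a variance that is at least $\alpha M^{-2}$ when $|\beta|\le1$. The ratio is within $C\delta$ of its value at $\beta=0$. Hence $\beta=O(\delta M^2)$ and $\beta_0=O(1)$.

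We now use the sign-change argument of Karlin and Novikoff (1963). The set $\{x\in\mathcal I:f_0\ge f_2\}$ is a nonempty interval, with endpoints $z_1,z_2$ say. Thus $(x-z_1)(x-z_2)(f_0-f_2)\le0$ on $\mathcal I$. Since $q-(x-z_1)(x-z_2)$ is linear,

$$\int_{\mathcal I}q\psi f_0\le\int_{\mathcal I}q\psi f_2=O(\beta^2)=o(\delta M^{-4}).$$

The coefficients of $q$ are bounded, so comparison with (A.3) completes the proof. □

**Lemma 3.** *For $i=0,1$, consider the model (2.1) with $f_X$ proportional to $f_i>0$, regression mean $g_i$ satisfying $|g_i|\le1$, and standard normal $\epsilon$. Put $M_k=f_1g_1^k-f_0g_0^k$. If $|M_k*f_U|\le\Delta\,f_1*f_U$ for all $k\ge0$, where $\Delta=o(n^{-1/2})$, then the total variation distance between the laws of the sample tends to zero. The density problem is the case $g_0=g_1=0$.*

*Proof.* Let $\pi_i(w,y)=\int f_U(w-x)f_i(x)f_\epsilon\{y-g_i(x)\}\,dx$. Taylor expansion gives

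$$\pi_1-\pi_0=\sum_k(-1)^k(M_k*f_U)(w)\,f_\epsilon^{(k)}(y)/k!.$$

By Cauchy's estimate, $|f_\epsilon^{(k)}(y)|/k!\le2^{-k}f_\epsilon(y)e^{2|y|+2}$. Also $\pi_1\ge(f_1*f_U)(w)f_\epsilon(y)e^{-|y|-1/2}$. Hence $|\pi_0/\pi_1-1|\le C\Delta e^{3|y|}$. Normalization preserves this bound, because $|\int f_0/\int f_1-1|\le\Delta$. The chi-squared divergence for one observation is thus $O(\Delta^2)=o(n^{-1})$. □

For $0\le r<c$, let $\Lambda(\sigma,r,c)$ be the integral (3.2) with $c$ replacing 1 in both places. It is continuous in $(r,c)$, and jointly in all three arguments when $\sigma<\infty$.

**Lemma 4.** *Write $\Lambda=\Lambda(\sigma,r,c)$. There is a function $\Theta$, analytic in $0<\mathrm{Im}\,z<\sigma$ and continuous up to the real axis, whose real part $\Phi$, extended by $\Phi(\bar z)=\Phi(z)$, has the following properties.*

*(i) On the real axis $\Phi$ is even, equals $\Lambda$ on $[-r,r]$, vanishes for $|x|\ge c$, and is smooth with $\Phi'<0$ on $(r,c)$. Also $\Theta=\Phi$ on $[r,c]$ and $\Theta=\Phi+i\vartheta_0$ on $[-c,-r]$, for a real constant $\vartheta_0$. If $r=0$, then $\vartheta_0=0$ and $\Phi''<0$ on $(-c,c)$.*

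*(ii) $|y|\le\Phi(x+iy)\le|y|+\Lambda(1-|y|/\sigma)$.*

*(iii) $\Phi$ is subharmonic in $|\mathrm{Im}\,z|<\sigma$, and $|\Phi(z)-\Phi(z')|\le C|z-z'|^{1/2}$ when $|z-z'|\le1$.*

*Proof.* The function $S$ maps the strip into the upper half-plane. Using principal square roots, put

$$R(z)=\frac{\sqrt{S(z)-S(r)}\,\sqrt{S(z)+S(r)}}{\sqrt{S(z)-S(c)}\,\sqrt{S(z)+S(c)}},\qquad\Theta(z)=-i\int_c^zR .$$

On the real axis $R$ is positive for $|x|<r$ and $|x|>c$. It equals $-i|R|$ on $(r,c)$ and $i|R|$ on $(-c,-r)$. If $r=0$, then $\Phi'=-S/\{S(c)^2-S^2\}^{1/2}$ on $(-c,c)$. This proves (i).

Since $R=1+O(|z|^{-2})$ at infinity, $\Phi-y$ is bounded and harmonic in $0<y<\sigma$. If $\sigma<\infty$, then $R$ is real on the line $y=\sigma$. So $\Phi$ is constant there, and letting $x\to\infty$ shows that the constant is $\sigma$. The maximum principle gives (ii).

The distributional Laplacian of $\Phi$ is the nonnegative measure $2\,\mathrm{Re}\,R(x)\,dx$ on the real axis. Finally, $R$ is bounded apart from inverse square-root singularities at $\pm c$. These two facts give (iii). □

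### A.2 Proof of Theorem 1

Write $T=T_n$ and $\delta=\delta_n$.

#### A.2.1 The upper bound

Let $\kappa<\Lambda_\sigma(r)$ and let $\eta>0$ be small. In the normal case put $\sigma'=\infty$ and $\tau=(1-\eta)T$. Otherwise put $\sigma'=\sigma+3\eta$ and $\tau=T$. Choose $x_0$ in the interior of $\mathcal J$ with $|x_0|<r+\eta$, and let $\mathcal J'$ be a small interval centred at $x_0$. Take $\Phi$ from Lemma 4 with parameters $(\sigma',|x_0|,1)$. Then $\Lambda'=\Phi(x_0)$ tends to $\Lambda_\sigma(r)$ as $\eta\to0$.

We use Theorem 4.4.2 of Hörmander (1990). In one variable it states that, if $\varphi$ is subharmonic on an open set and $\int|F_0|^2e^{-\varphi}<\infty$, then $\bar\partial F_1=F_0$ has a solution with

$$\int|F_1|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|F_0|^2e^{-\varphi}.$$

On the strip $|\mathrm{Im}\,z|<\sigma'$ take $\varphi=\tau(\Phi-\Lambda')+2\log|z-x_0|$ and $F_0=\bar\partial\chi$. Here $\chi$ is a smooth cutoff that equals 1 for $|z-x_0|\le\tau^{-2}/2$, vanishes for $|z-x_0|\ge\tau^{-2}$, and has gradient $O(\tau^2)$. By Lemma 4(iii) the right-hand side is $O(\tau^4)$.

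The function $F=\chi-F_1$ is analytic. Since $e^{-\varphi}$ is not integrable at $x_0$, we have $F(x_0)=1$. The mean value inequality on discs of radius $\tau^{-2}$ gives

$$|F(z)|^2\le C\tau^8(1+|z|)^6e^{\tau\{\Phi(z)-\Lambda'\}},\qquad|\mathrm{Im}\,z|\le\sigma'-\tau^{-2}.$$

With $m=\lceil\tau^{1/2}\rceil$, define

$$\psi_0(z)=F(z)\overline{F(\bar z)}\,\{\sin(z-x_0)/(z-x_0)\}^{2m},\qquad\tau'=\tau(1-\Lambda'/\sigma')+2m.$$

By Lemma 4(ii), $|\psi_0(z)|\le C\tau^8(1+|z|)^{-4}e^{\tau'|\mathrm{Im}\,z|}$. On the real axis $\psi_0\ge0$, $\psi_0(x_0)=1$, and $|\psi_0'|\le C\tau^9$ by Cauchy's estimate. Therefore $\int_{\mathcal I}\psi_0\ge\alpha\tau^{-9}$, and $\psi=\psi_0/\int_{\mathcal I}\psi_0$ satisfies

$$M\le C\tau^{17},\qquad\int_{\mathcal I\setminus\mathcal J'}\psi\le C\tau^{17}e^{-\alpha m},\qquad\sup_{|x|>1}x^2\psi\le C\tau^{17}e^{-\tau\Lambda'}.$$

Shifting the contour gives $|(x^j\psi)^{\rm Ft}(t)|\le C\tau^{17}e^{y(\tau'-|t|)}$ for $j\le2$ and $0\le y\le\sigma'-\tau^{-2}$.

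In the normal case these transforms vanish for $|t|>\tau'$, so $V\le C\tau^{18}e^{s^2\tau'^2/2}=O(n^{1/2-\alpha})$. Under (3.1), take $y=0$ for $|t|\le\tau'$ and $y=\sigma+2\eta$ otherwise. By (3.1)(b), $V\le C\tau^{17}e^{(\sigma+\eta)\tau'}$. As $n^{1/2}=e^{\sigma T}$, it follows that $n^{-1/2}V\le\exp[-\{\Lambda'-3\eta+o(1)\}T]$.

In both cases, for small $\eta$, we have $e_n=O(\delta e^{-\alpha T})$, and Lemma 2 applies.

#### A.2.2 A perturbation that restores the shape

Let $\kappa>\Lambda_\sigma(r)$, and choose $\eta>0$ with $(1+\eta)\Lambda_\sigma(r)+2\eta<\kappa$. Take $c>1$. If $r>0$ take $0<r'<r_1<r$, and if $r=0$ put $r'=0$. Let $\Theta,\Phi$ correspond in Lemma 4 to $(\sigma,r',c)$, and $\Theta_0,\Phi_0$ to $(\sigma,0,c)$. Choose $r'$ so close to $r$, and $c$ so close to 1, that

$$(1+\eta)\Phi(0)+2\eta<\kappa,\qquad(1+\eta)\Phi_0(1)<\eta. \tag{A.4}$$

Take $\tau=(1+\eta)T+O(1)$ with $\tau\vartheta_0\in2\pi\mathbb Z$. Put $y_n=s^2\tau$ in the normal case and $y_n=\sigma/(1+\eta/2)$ otherwise. By direct calculation in the first case, and (3.1)(a) in the second,

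$$e^{-\tau y_n}\|f_U(\cdot\pm iy_n)\|=O(n^{-1/2-\alpha}). \tag{A.5}$$

Let $d=1$ in the regression problem and $d=2$ in the density problem. Choose a polynomial $v$ with $v^{(d)}\ge2$ on $\mathcal J$ and $|v^{(d)}|\le3$ on $\mathcal I$. If $r>0$ require also that $v^{(d)}\le-1$ on $[-r_1,r_1]$, and if $d=2$ that $v'(0)=0$. Fix an integer $k_0\ge2(1+\eta)\Phi_0(0)/\eta$, put $N=k_0\deg v$, and define

$$G(z)=z^{2-d}e^{-\tau\Theta(z)}\lambda(z),\qquad\lambda(z)=\{1+(c^2-z^2)^{1/2}\}^{-N-3}.$$

The square root has nonnegative real part, so $|G(z)|\le Ce^{-\tau\Phi(z)}(1+|z|)^{-N-2}$.

Let $\mathcal K$ be $\{r'<|x|<c\}$ if $r>0$, and $(-c,c)$ if $r=0$. On $\mathcal K$ the function $G$ is real, and $e^{\tau\Phi}G^{(d)}$ equals

$$\lambda+x\lambda'-\tau x\Phi'\lambda\quad(d=1),\qquad(\tau^2\Phi'^2-\tau\Phi'')\lambda-2\tau\Phi'\lambda'+\lambda''\quad(d=2).$$

Away from $x=0$ the term with the highest power of $\tau$ is positive and dominates. Near $x=0$, when $r=0$, we use $\lambda+x\lambda'>0$ for $d=1$. For $d=2$ we use $\Phi''<0$ and $\tau^2\Phi'^2\lambda-2\tau\Phi'\lambda'\ge-\lambda'^2/\lambda$. Thus, for large $n$,

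$$G^{(d)}\ge\alpha e^{-\tau\Phi}\quad\text{on each compact subset of }\mathcal K. \tag{A.6}$$

If $r>0$, put $\gamma=\min\{(r_1-r')/6,(c-1)/2\}$ and $A=\delta\tau e^{\tau\Phi(r'+4\gamma)}$. If $r=0$, put $\gamma=(c-1)/2$ and $A=\delta\tau e^{\tau\Phi(0)}$. Let $\theta$ be a fixed smooth density supported in $[-\gamma,\gamma]$, and define

$$H(z)=A\int G(z-\xi)\theta(\xi)\,d\xi.$$

By (A.4), $A=O(e^{-2\eta T})$. So, for fixed $p\ge0$ and $j\ge1$, and polynomials $P$ of degree at most $N$ with bounded coefficients,

$$\|H^{(p)}\|+\|PH^j\|=O(e^{-2\eta T}),\qquad\|(PH^j)*f_U\|=O(n^{-1/2-\alpha}). \tag{A.7}$$

For the second bound, move the convolution integral to $\mathrm{Im}\,z=y_n$ and use Lemma 4(ii), (A.1) and (A.5).

If $r>0$, then $H$ is real for $r'+\gamma\le|x|\le1$. Also, since $\Phi(r'+3\gamma)>\Phi(r'+4\gamma)$, there is $\eta_1>0$ such that, for each $p$,

$$\sup_{|x|\le r'+2\gamma}|H^{(p)}(x)|=O(\delta e^{-\eta_1T}). \tag{A.8}$$

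By (A.6), $H^{(d)}>0$ for $r'+2\gamma\le|x|\le1$, and $H^{(d)}\ge\alpha\tau\delta$ for $r_1\le|x|\le1$. If $r=0$, then $H$ is real and $H^{(d)}\ge\alpha\tau\delta$ throughout $\mathcal I$; in that case put $\eta_1=1$. In both cases, for large $n$,

$$(\delta v-\mathrm{Re}\,H)^{(d)}\le-\delta/2\quad\text{on }\mathcal I. \tag{A.9}$$

#### A.2.3 The lower bound for densities

Fix $1<c_1<c_2<c_3<c$, and a smooth cutoff $\chi_1$ that equals 1 on $\mathcal I$ and is supported in $(-c_1,c_1)$. Put $f_1=f+\delta\chi_1v/4$ and $f_0=f_1-\mathrm{Re}\,H/4$. Both are positive for large $n$, and each of their derivatives is bounded uniformly in $n$. After normalization $f_1$ belongs to $H_1(\delta)$. By (A.9), $f_0$ is concave, and hence log-concave, on $\mathcal I$. The result follows from (A.7) and Lemma 3.

#### A.2.4 The lower bound for regression

Here it is not enough to match $E(Y\mid W)$, because the data carry information about every power of $g$. We add small oscillations to $g$, and modulate the design density in phase with them so as to match those powers. This is done first on $\mathcal I$ and then outside it. Let $\mathrm{Ch}_j$ be the Chebyshev polynomial defined by $\mathrm{Ch}_j(\cos\vartheta)=\cos j\vartheta$, and let $\langle\cdot\rangle$ denote the average over $\vartheta\in[0,2\pi]$.

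*Step 1: Moving a point mass outside $(-c,c)$.* The function $G_0=e^{-\tau\Theta_0}\{1+(c^2-z^2)^{1/2}\}^{-2}$ is positive on $(-c,c)$. It extends by reflection to the strip $|\mathrm{Im}\,z|<\sigma$ slit along the real half-lines $|x|\ge c$. Apply Cauchy's formula to $z\mapsto f_U(w-z)G_0(z)$ in the part of this domain where $|\mathrm{Im}\,z|<y_n$. For $|x|\le c_3$ we obtain

$$f_U(\cdot-x)=\nu_x*f_U+E_x,\qquad\nu_x(\xi)=\frac{\mathrm{Im}\,G_0(\xi+i0)}{\pi G_0(x)(\xi-x)}\,1(|\xi|\ge c),$$

where $E_x$ is the contribution of the lines $\mathrm{Im}\,z=\pm y_n$. Both terms depend on $x$ only through $1/\{G_0(x)(z-x)\}$. Hence, by (A.5), for each $p\ge0$,

$$\|\partial_x^p\nu_x\|+n^{1/2+\alpha}\|\partial_x^pE_x\|\le C_p\tau^pe^{\tau\Phi_0(x)}. \tag{A.10}$$

Call a real function $m=m_n$ *removable* if there is a real $u$, vanishing on $(-c_3,c_3)$, with $\|u\|=O(e^{-\alpha T})$ and $\|(m-u)*f_U\|=O(n^{-1/2-\alpha})$. If $m$ is supported in $[-c_3,c_3]$ we shall use

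$$u=\int m(x)\nu_x\,dx,\qquad\text{for which}\quad(m-u)*f_U=\int m(x)E_x\,dx. \tag{A.11}$$

*Step 2: The models near $\mathcal I$.* Given $\ell\ge1$, choose $\eta_2>0$ with $(\ell+2)\eta_2<\min(\eta_1,\kappa)$. Put $\omega=e^{\eta_2T}$, $b=\delta/\omega^2$ and $\zeta=H/b$. For $1\le j\le k_0$ define

$$\beta_j=\tfrac14\big\langle\mathrm{Ch}_j(\cos\vartheta+\mathrm{Re}\,\zeta)-\mathrm{Re}\,\mathrm{Ch}_j(\cos\vartheta+\zeta)\big\rangle$$

on $\mathcal I$, and $\beta_j=0$ elsewhere. These functions vanish wherever $H$ is real, so they are smooth. By (A.8), they and each of their derivatives are $O(\omega^2e^{-\eta_1T})$. Let

$$\begin{aligned}g_1&=\chi_1(-\delta v+b\cos\omega x),&f_1&=f+2\sum_{j=1}^{k_0}\beta_j\cos j\omega x,\\ g_0&=g_1+\chi_1\mathrm{Re}\,H,&f_0&=f.\end{aligned}$$

Since $b\omega=o(\delta)$, the function $g_1$ satisfies $H_1(\delta)$, and by (A.9) $g_0$ is increasing on $\mathcal I$. All four functions have $\ell$ uniformly bounded derivatives. Put $m_k=f_1g_1^k-f_0g_0^k$.

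*Step 3: Each $m_k$ is removable.* First let $k\le k_0$. On $\mathcal I$, $m_k(x)$ is the value at $\vartheta=\omega x$ of

$$\Big(\tfrac14+2\sum_j\beta_j\cos j\vartheta\Big)(-\delta v+b\cos\vartheta)^k-\tfrac14(-\delta v+b\cos\vartheta+\mathrm{Re}\,H)^k=\sum_{l=0}^{2k_0}m_{kl}(x)\cos l\vartheta .$$

On $\mathcal I$, for every real polynomial $P$ of degree at most $k_0$,

$$\Big\langle\Big(\tfrac14+2\sum_j\beta_j\cos j\vartheta\Big)P(\cos\vartheta)-\tfrac14P(\cos\vartheta+\mathrm{Re}\,\zeta)\Big\rangle=\tfrac14\mathrm{Re}\big\langle P(\cos\vartheta)-P(\cos\vartheta+\zeta)\big\rangle .$$

Indeed, this is trivial for $P=1$, and for $P=\mathrm{Ch}_j$ it is the definition of $\beta_j$. Taking $P(y)=\{-\delta v(x)+by\}^k$ shows that on $\mathcal I$ the coefficient $m_{k0}$ equals $R_k=\mathrm{Re}\sum_{j=1}^kP_jH^j$. Here the $P_j$ are polynomials in $x$ of degree at most $N$ with bounded coefficients. Write, on the real line,

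$$m_k=R_k+\sum_{l\ge1}\chi_1m_{kl}\cos l\omega x+\tilde R_k.$$

The first term is removable with $u=0$, by (A.7).

In the second term, each derivative of $\chi_1m_{kl}$ is bounded uniformly in $n$. Integrating by parts $p$ times in (A.11), and using (A.10), produces the factor $(\tau/\omega)^pe^{\tau\Phi_0(0)}$. This is $O(e^{-T})$ for a large fixed $p$, so the second term is removable.

The remainder $\tilde R_k$ vanishes on $\mathcal I$, and $\|\tilde R_k\|=O(e^{-2\eta T})$ by (A.7). Its restriction to $|x|\ge c_3$ can be included in $u$. Its restriction to $1<|x|<c_3$ is removable by (A.10) and (A.11), because there $e^{\tau\Phi_0(x)}=O(e^{\eta T})$ by (A.4).

For $k>k_0$ and large $n$ we have $|m_k|\le Ce^{-k\eta T}$, while $e^{\tau\Phi_0(0)}\le Ce^{k_0\eta T/2}$. So (A.11) applies directly. We conclude that there are functions $u_k$, vanishing on $(-c_3,c_3)$, such that, uniformly in $k\ge0$,

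$$\|u_k\|\le Ce^{-\alpha(k+1)T},\qquad\|(m_k-u_k)*f_U\|\le Cn^{-1/2-\alpha}. \tag{A.12}$$

*Step 4: Realizing the $u_k$ within the model.* Put $k_1=\lceil\log n\rceil$, $L=(\log n)^3$ and $a=\exp(-T^{1/2})$. Write $\mathrm{Ch}_j(y)=\sum_kc_{jk}y^k$, and note that $|c_{jk}|\le k_1^{2k}$ for $j\le k_1$, by Markov's inequality for polynomials. Define $w_j=\sum_kc_{jk}a^{-k}u_k$. By (A.12), $\|w_j\|=O(e^{-\alpha T})$ uniformly in $j\le k_1$. By linearity,

$$\Big\langle\Big(w_0+2\sum_{j=1}^{k_1}w_j\cos j\vartheta\Big)(a\cos\vartheta)^k\Big\rangle=u_k,\qquad k\le k_1. \tag{A.13}$$

Take $\psi$ from Lemma 1 for the interval $[-\frac12,\frac12]$, and define $Q$ by $Q^{\rm Ft}(t)=(1_{[-3/2,3/2]}*\psi)(t/L)$. Then $Q^{\rm Ft}$ equals 1 on $[-L,L]$ and vanishes for $|t|\ge2L$. Moreover $|Q(x)|\le CL\exp(-|Lx|^{1/2})$. Put

$$\mu=Q*w_0+2\sum_{j=1}^{k_1}(Q*w_j)\cos3jLx.$$

We have $\|\mu\|=O(k_1e^{-\alpha T})$, and by Bernstein's inequality each derivative of $\mu$ tends uniformly to zero. Since the $w_j$ vanish on $(-c_3,c_3)$, we also have $\mu=O(n^{-1})$ on $[-c_2,c_2]$.

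Let $\chi_2$ be a smooth cutoff equal to 0 on $[-c_1,c_1]$ and 1 for $|x|\ge c_2$. The final models are obtained by adding $a\chi_2\cos3Lx$ to both $g_0$ and $g_1$, adding $\mu$ to $f_0$, and normalizing. This preserves the hypotheses, the positivity of $f_0$ and the derivative bounds. For $k\le k_1$, the functions $M_k$ of Lemma 3 are

$$M_k=(m_k-u_k)+\{u_k-\mu\,(a\cos3Lx)^k\}+O(n^{-1})\,1_{[-c_2,c_2]}.$$

By (A.13), the expression in braces is $u_k-Q*u_k$ plus a combination of terms $(Q*w_j)\cos3lLx$ with $l\ge1$. It has bounded norm, and its Fourier transform vanishes on $[-L,L]$. In convolving it with $f_U$ we may therefore multiply $\phi_U$ by a smooth cutoff that vanishes for $|t|\le L-1$. By (A.1) and (3.1)(c), which also holds for normal errors, the convolution has norm $O(e^{-\alpha L})$.

With (A.12), this gives $\|M_k*f_U\|=o(n^{-1/2})$ uniformly in $k\le k_1$. For $k>k_1$ we have $|M_k|\le Ca^kf\le Cf/n$. Lemma 3 now completes the proof of Theorem 1. □

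### A.3 Proof of Theorem 2

For (i), apply Lemma 2 with a fixed $\psi$ from Lemma 1, supported in $\mathcal J'$. Then $M$ and $V$ are bounded and $e_n=O(n^{-1/2})$. For (ii) we need one more lemma.

**Lemma 5.** *Assume (3.5). Given $u_0\in C^2(\mathcal I)$ and $\eta>0$, there is a real Schwartz function $u$ with $\|u-u_0\|_{C^2(\mathcal I)}+\|u*f_U\|\le\eta$.*

*Proof.* Let the bounds in (3.5) hold for $|t|>t_0$. Let $\mathcal E$ be the space of real Schwartz functions whose transforms have compact support in $\{|t|>t_0\}$. If the assertion fails, the Hahn–Banach theorem gives a nonzero bounded linear functional $\Psi$ on $C^2(\mathcal I)$ with $|\Psi(u)|\le C\|u*f_U\|$ for $u\in\mathcal E$.

Let $\theta^{\rm Ft}$ be a smooth even density supported in $(-1,1)$, so that $\theta>0$ on $\mathcal I$. Then $F(t)=\Psi(\theta e^{it\cdot})$ is entire and of exponential type. By (A.1) and (3.5), $|F(t)|\le Ce^{-\Omega(|t|-1)}$ for large real $|t|$.

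A nonzero entire function of exponential type that is bounded on the real axis satisfies $\int(1+t^2)^{-1}\log|F(t)|\,dt>-\infty$ (Koosis, 1988, Chapter III). Hence $F\equiv0$. Differentiating at zero shows that $\Psi$ annihilates $\theta$ times every polynomial. These products are dense in $C^2(\mathcal I)$, which is a contradiction. □

Let $v$ be smooth and compactly supported, and equal on $\mathcal I$ to $2x$ if $d=1$ and to $x^2$ if $d=2$. By Lemma 5, choose $u$ with $(v-u)^{(d)}<0$ on $\mathcal I$ and $\|u*f_U\|\le\eta$. In the density problem take $f_1=f+\delta v/4$ and $f_0=f_1-\delta u/4$. In the regression problem take $f_0=f_1=f$, $g_1=-\delta v$ and $g_0=g_1+\delta u/(4f)$.

For small $\delta$ these models satisfy $H_1(\delta)$ and $H_0$ respectively. The inequality in Lemma 3 holds with $\Delta=C\eta\delta+C_\eta\delta^2$, where $C$ does not depend on $\eta$. Put $\delta=(n\eta)^{-1/2}$ and let $\eta=\eta_n\to0$ sufficiently slowly. Then $n^{1/2}\delta\to\infty$, $n^{1/2}\Delta\to0$, and the first $\ell$ derivatives stay bounded. □

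### A.4 Proof of Theorem 3

Let $\varphi(w,y)$ be a fixed positive function bounded away from zero and infinity. Suppose that $E\{\varphi(W,Y)Y\mid W=w\}f_W(w)=(N*f_U)(w)$, where $N$ is integrable and has a bounded continuous derivative. Then

$$\frac1{nh}\sum_j\varphi(W_j,Y_j)\,Y_j\,K_U\Big(\frac{x-W_j}h\Big)$$

has mean $\int N(x-hu)K(u)\,du$, which tends to $N$ in $C^1(\mathcal I)$. By the Fourier representation of $K_U$, the expected $C^1(\mathcal I)$ norm of its deviation from the mean is at most a constant times the quantity in (3.6)(c). The same argument applies to $\hat f_X$. Thus, for $p_j\propto\varphi(W_j,Y_j)$,

$$\hat g(\cdot\mid p)\to N/(f_X\,E\varphi)\quad\text{in }C^1(\mathcal I),\text{ in probability}. \tag{A.14}$$

In particular, if $(N/f_X)'>0$ on $\mathcal I$, then $P\{\hat D_\rho\le D_\rho(p)\}\to1$.

#### A.4.1 Proof of (i)

Choose nondegenerate compact intervals $\mathcal J_1,\mathcal J_2\subset\mathcal I$, with $\mathcal J_1$ to the left of $\mathcal J_2$ and $\min_{\mathcal J_1}g>\max_{\mathcal J_2}g$. Let $\psi_1,\psi_2$ be corresponding densities from Lemma 1, and put

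$$\Gamma(p)=\frac{\int\psi_1\hat f_X\,\hat g(\cdot\mid p)}{\int\psi_1\hat f_X}-\frac{\int\psi_2\hat f_X\,\hat g(\cdot\mid p)}{\int\psi_2\hat f_X}.$$

The following statements hold with probability tending to 1. By (A.14), $\Gamma(p^0)\ge\alpha$. Since $\hat f_X>0$ on $\mathcal I$, we have $\Gamma(p)\le0$ for every feasible $p$. The integrals $h^{-1}\int\psi_i(x)K_U\{(x-w)/h\}\,dx$ are bounded by $C\int|\psi_i^{\rm Ft}/\phi_U|<\infty$. Therefore

$$\sum_j|p_j-n^{-1}|\,|Y_j|\ge\alpha\quad\text{for every feasible }p. \tag{A.15}$$

We can write $D_\rho(p)=\sum_jF_\rho(np_j)$, where $F_\rho(1)=F_\rho'(1)=0$ and $F_\rho''(x)=x^{\rho-2}$. Inspection at $0$, $1$ and $\infty$ shows that $F_\rho(x)\ge\alpha(x^{1/2}-1)^2$. By the Cauchy–Schwarz inequality, $\sum_j|p_j-n^{-1}|\le C\{D_\rho(p)/n\}^{1/2}$. With (A.15), this proves (i) for bounded $\epsilon$.

For $\rho=1$ put $Z_j=|Y_j|1(|Y_j|>M)$. Jensen's inequality gives $\lambda\sum_jp_jZ_j\le D_1(p)/n+\log(n^{-1}\sum_je^{\lambda Z_j})$. So the sum in (A.15) is at most

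$$CM\Big\{\frac{D_1(p)}n\Big\}^{1/2}+\frac{D_1(p)}{\lambda n}+\frac1\lambda\log\Big(\frac1n\sum_je^{\lambda Z_j}\Big)+\frac1n\sum_jZ_j.$$

By (3.7), the limits of the last two terms are arbitrarily small when $M$ is large. This proves (i).

#### A.4.2 Proof of (ii)

There is a sign $\varsigma=\pm1$ such that $\pi_M=P(\varsigma\epsilon>M+\sup g)$ is positive for all $M$. If $\rho=1$, it can be chosen so that also $\liminf_{M\to\infty}M^{-1}\log(1/\pi_M)=0$. Choose a smooth, compactly supported $u\ge0$ with $(g+\varsigma u)'>0$ on $\mathcal I$, and put

$$\varphi(W,Y)=1+\frac{E\{u(X)\mid W\}\,1(\varsigma Y>M)}{E\{\varsigma Y\,1(\varsigma Y>M)\mid W\}}.$$

Then $1\le\varphi\le1+C/(M\pi_M)$ and $E(\varphi-1)\le C/M$, and (A.14) holds with $N=(g+\varsigma u)f_X$.

Let $\bar\varphi$ be the sample mean of $\varphi$. If $\rho<1$, the inequality $np_j\ge1/\bar\varphi$ gives $D_\rho(p)/n\le C(\bar\varphi-1)\le C/M+o_p(1)$. If $\rho=1$, then since $\varphi\log\varphi\le(\varphi-1)(1+\log\varphi)$,

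$$\frac{D_1(p)}n\le E(\varphi\log\varphi)+o_p(1)\le\frac CM\Big\{1+\log\Big(1+\frac C{M\pi_M}\Big)\Big\}+o_p(1).$$

Letting $M\to\infty$ along a suitable sequence proves (ii).

#### A.4.3 Proof of (iii)

It suffices to find, for each small $\eta>0$, an integrable $u$ with a bounded continuous derivative such that

$$(g+u/f_X)'>0\text{ on }\mathcal I,\qquad|u*f_U|\le\eta f_W. \tag{A.16}$$

Indeed, $\varphi=1+(u*f_U)/\{(gf_X)*f_U\}$ then satisfies $|\varphi-1|\le C\eta$ and gives $N=gf_X+u$. Hence $P(\hat D_\rho\le C\eta^2n)\to1$.

Under (3.5) and the lower bound on $f_W$, (A.16) follows from Lemma 5, on taking $u_0$ close in $C^1(\mathcal I)$ to $\{x-g(x)\}f_X(x)$.

Now let $U$ be normal, Student or logistic. Then $|f_U(x+iy)|\le Cf_U(x)$ for small $|y|$, and $f_U(x)\le C_\gamma\int_{x-\gamma}^{x+\gamma}f_U$ for each $\gamma>0$. Since $f_X$ is positive near $\mathcal I$, the map $z\mapsto f_U(\cdot-z)/f_W$ is bounded and analytic in a complex neighbourhood of an open interval $\mathcal I^+\supset\mathcal I$, with values in the space of bounded continuous functions.

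Let $u_0\in C^1$ be compactly supported in $\mathcal I^+$ and equal to $\{x-g(x)\}f_X(x)$ on $\mathcal I$. Let $\mathcal J_0$ be an open interval in $\mathcal I^+\setminus\mathcal I$. Suppose that a bounded linear functional annihilates $(u_1*f_U)/f_W$ for every smooth $u_1$ supported in $\mathcal J_0$. Then it annihilates $f_U(\cdot-x)/f_W$ for $x\in\mathcal J_0$, and by analyticity for all $x\in\mathcal I^+$. So it annihilates $(u_0*f_U)/f_W$. By the Hahn–Banach theorem, some $u=u_0-u_1$ satisfies (A.16). □
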